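# Two Parameters Suffice: Arbitrary Minimax Regret and Undecidability in Universal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential prediction of a bounded individual sequence under the squared error loss, in competition with the best linear combination of fixed polynomials of its recent samples. A class with $m$ parameters is usually associated with a regret of order $m\ln n$. We show that, for unrestricted weights, two parameters already produce essentially every nondecreasing regret curve. We construct two integer polynomials, depending on one real constant, with the following property. For every nondecreasing $g$ with $g(0)=0$ and slope at most $1-\varepsilon$ times the largest possible slope, some value of the constant makes the minimax regret equal to $g(n)+O(\ln n)$. Two is the smallest number of parameters for which this can happen. We also prove that no algorithm can distinguish logarithmic from linear regret for pairs of integer polynomials, even with the tap size and degree fixed. Finally, we show that the regret exponents of integer polynomial classes are exactly the limits in $[0,1]$ of computable sequences of rationals.

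## I. Introduction

This paper asks how the cost of universal prediction can grow with the length of the data. The signal $\{x[t]\}_{t\ge1}$ is arbitrary, with $|x[t]|\le A$ and $x[t]=0$ for $t\le0$. We take $A=1$, since rescaling multiplies all regrets by $A^2$. Write $x_{t-a}^{t-1}$ for the last $a$ samples. Given a vector $\mathbf f=[f_1,\dots,f_m]^T$ of polynomials in these samples, the minimax regret is

$$
R(n)=\inf_{\hat x}\sup_{x_1^n}\left\{\sum_{t=1}^n(x[t]-\hat x[t])^2-\inf_{\mathbf w\in\mathbb R^m}\sum_{t=1}^n\big(x[t]-\mathbf w^T\mathbf f(x_{t-a}^{t-1})\big)^2\right\}. \tag{1}
$$

The outer infimum is over sequential algorithms, which may know $\mathbf f$ and $n$. The zero signal shows that $R(n)\ge0$. Predicting zero in the last round shows that

$$
R(n+1)\le R(n)+1. \tag{2}
$$

This is the multivariate polynomial, or Volterra, class of Vanli and Kozat [1]. They sought a general method for determining the regret of a parametric class, and proposed its growth rate as an analogue of the VC dimension. For polynomial classes they gave a lower bound of order $\ln n$ and an upper bound of order $m\ln n$. As in the earlier work on linear prediction and regression [2]–[4], the upper bound charges the competitor a penalty proportional to $\|\mathbf w\|^2$. It therefore leaves the growth of (1) open.

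The penalty is better understood in regression, where the features are supplied from outside. If they are known in advance, the worst-case regret against all of $\mathbb R^m$ has order $m\ln n$ [5], [6]. If they are chosen adversarially, Chen, Qian, Rakhlin and Zhivotovskiy [7] showed that it is logarithmic for $m=1$ and linear for $m\ge2$. Intermediate powers of $n$ are familiar for nonparametric classes [8]. For next-state prediction under the zero-one loss, Raman, Subedi and Tewari [9] obtained arbitrary mistake rates in the realizable case, using classes built from arbitrary sets of integers. Their agnostic Markovian regret has only two rates, up to logarithms.

Our main result is that, among nondecreasing curves, (2) is essentially the only restriction, even for $m=2$. For each $\varepsilon\in(0,1)$ we construct one pair of polynomials containing a known real constant $\theta$. Whenever $g(0)=0$ and $0\le g(n+1)-g(n)\le1-\varepsilon$, some $\theta$ gives

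$$
g(n)-C\le R(n)\le g(n)+C\ln(n+1)\qquad\text{for all }n\ge1,
$$

where $C$ depends only on $\varepsilon$ (Theorem 3). We then prove that the growth of $R(n)$ is undecidable for integer polynomials, and we identify all its possible exponents (Theorem 4). Undecidability of learnability was known in a set-theoretic sense [10] and for classes specified by programs [11]. Here it occurs for a two-dimensional space of polynomials.

The proofs exploit the fact that the signal generates its own features. We encode a computation in the magnitudes of the samples, and the computation opens or closes a gate. While the gate is open, an adversary gains one unit of regret per sample by the classical search for a threshold [12]. This search needs very large weights. The main step is to show that large least-squares weights force the signal to perform the computation accurately. Simulating machines by real maps [13], storing a sequence in a real coefficient [14], and classifying growth exponents by computability [15] are ideas we borrow from other fields.

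Section II gives the construction and the lower bound. Section III gives a matching algorithm. Section IV applies these bounds to two kinds of machines, and Section V concludes.

## II. Lower Bounds

### A. Polynomial Machines

A *machine* consists of a nonnegative polynomial $\Phi$ on $\mathbb R^d\times\mathbb R^d$ with rational coefficients, together with a *run* $\mathbf p_1,\mathbf p_2,\ldots\in[0,1]^d$ satisfying $\Phi(\mathbf p_j,\mathbf p_{j+1})=0$. We require the first coordinate $b_j$ of $\mathbf p_j$ to be $0$ or $1$, and we put

$$
B(J)=b_1+\dots+b_J,\qquad B(0)=0.
$$

For $K,K'\ge0$, let $\delta_J=\exp(-KB(J))\,(J+1)^{-K'}$. The machine is *$(K,K')$-robust* if the following holds for every $J\ge1$. Whenever $\tilde{\mathbf p}_1,\dots,\tilde{\mathbf p}_{J+1}\in[0,\infty)^d$ satisfy

$$
\|\tilde{\mathbf p}_1-\mathbf p_1\|^2\le\delta_J,\qquad \Phi(\tilde{\mathbf p}_j,\tilde{\mathbf p}_{j+1})\le\delta_J\quad(j\le J), \tag{3}
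$$

the first coordinate of $\tilde{\mathbf p}_j$, for $j\le J$, exceeds $1/2$ only if $b_j=1$.

### B. The Comparison Class

Fix an integer $q\ge1$, and set $L=q+d+4$ and $I=\{3,\dots,q+2\}$. Write $y_t=x[t]^2$ and $u_t=1-y_t$, both of which lie in $[0,1]$. The *frame* of a time $s$ consists of the times $s-L+1,\dots,s-1$. Define

$$
\chi_s=\prod_{l=1}^{L-1}y_{s-l},\qquad \sigma_s=\sum_{l=1}^{L-1}u_{s-l}-\frac14,\qquad \mathbf r_s=8d\,[u_{s-1},\dots,u_{s-d}]^T,
$$

and let $\rho_s$ be the first coordinate of $\mathbf r_s$.

The intended signals consist of frames with $\sigma_s=0$, separated by single zeros, whose vectors $\mathbf r_s$ follow the run. We measure departures from this pattern by

$$
\begin{aligned}
e_s={}&\chi_sy_s+\chi_s^L\Big[\sigma_s^2+\rho_s^2(1-\rho_s)^2+\sigma_{s-L}^2\|\mathbf r_s-\mathbf p_1\|^2\Big]\\
&+\chi_{s-L}^L\Big[\sigma_s^2+\Phi(\mathbf r_{s-L},\mathbf r_s)\Big].
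\end{aligned} \tag{4}
$$

All terms are nonnegative. Choose an integer $M\ge64d^2L$ that bounds both square brackets for all signals and all $\mathbf p_1\in[0,1]^d$. Put

$$
\eta=2^{-L-4},\qquad \gamma=\frac{\eta}{10M},\qquad E_t=\sum_{l=1}^{2L+1}e_{t-l},\qquad G_t=\sum_{i\in I}\chi_{t-i}^{L+1}\rho_{t-i}^2 .
$$

The two features at time $t$ are

$$
f_{1,t}=E_t+\gamma G_t\,u_{t-1},\qquad f_{2,t}=E_t\,y_{t-L-2}+\gamma G_t\,u_{t-2}. \tag{5}
$$

They are time-invariant polynomials, with rational coefficients, in $\mathbf p_1$ and the last $a=4L$ samples. Clearing denominators does not change their span.

### C. The Adversary

**Theorem 1:** *For every machine, the class (5) satisfies $R(n)\ge qB(\lfloor n/L\rfloor)-q$.*

Each step with $b_j=1$ thus costs $q$ units of regret. The features depend only on the magnitudes of the samples, so the adversary is free to choose the signs against the algorithm.

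*Proof of Theorem 1:* Fix an algorithm. At every time, give $x[t]$ the sign opposite to that of $\hat x[t]$, breaking ties arbitrarily. The algorithm then loses at least $x[t]^2$.

Set $x[jL]=0$ for all $j$, and fill the frame of $jL$, $j\ge1$, as follows:

- Its first $q+2$ samples, the *payload*, have $u_t\le1/(8L)$. They are specified below.
- Its last $d$ samples are chosen so that $\mathbf r_{jL}=\mathbf p_j$. Their values $u_t$ sum to at most $1/8$.
- The one sample in between has $u_t\in[0,1/4]$, chosen so that $\sigma_{jL}=0$.

Then $\chi_{jL}\ge3/4$ for $j\ge1$, and $\chi_s=0$ at all other times. By (4), $e_s=0$ for every $s$. The features therefore vanish except at the times $t=jL+i$ with $j\ge1$, $b_j=1$ and $i\in I$. At these times, which we call *queries*, they equal $\gamma\chi_{jL}^{L+1}[u_{t-1},u_{t-2}]^T$. The number $Q$ of queries up to time $n$ is at least $qB(\lfloor n/L\rfloor)-q$.

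Let $\omega_h\in\{-1,1\}$ be the sign chosen at the $h$th query. For $\Lambda\ge4$, define

$$
v_0=1,\qquad c_1=\Lambda,\qquad v_h=c_hv_{h-1},\qquad c_{h+1}=c_h-\omega_h/v_{h-1}.
$$

Induction gives $|c_h-\Lambda|<2$ and $2^h\le v_h\le(\Lambda+2)^h$. If $b_j=1$ and exactly $k$ queries precede time $jL$, choose the next payload as

$$
u_{jL+i}=\tau\,v_{k+i-1}/\chi_{jL}^{L+1},\qquad i=1,\dots,q+2.
$$

In all other payloads take $u_t=0$. These choices are causal, because $v_{h+1}$ depends only on $\omega_1,\dots,\omega_h$. They meet the bound $1/(8L)$ when $\tau>0$ is small enough.

The $h$th query has features $\gamma\tau[v_h,v_{h-1}]^T$. At this query, the weights $\mathbf w=[1,-c_{Q+1}]^T/(\gamma\tau)$ predict

$$
v_{h-1}(c_h-c_{Q+1})=\omega_h+\sum_{l=h+1}^{Q}\omega_l\frac{v_{h-1}}{v_{l-1}},
$$

which is within $1/(\Lambda-3)$ of $\omega_h$. At all other times they predict zero and lose no more than the algorithm. Letting $\tau\to0$ and then $\Lambda\to\infty$ gives $R(n)\ge Q$. $\square$

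## III. A Scale-Free Approach to Regret Minimization

We now show that no signal, whether or not it follows the intended pattern, is substantially harder than those above.

**Theorem 2:** *Suppose that the machine is $(K,K')$-robust and $q\ge8K$. Then the class (5) satisfies*

$$
R(n)\le qB(\lfloor n/L\rfloor)+C\ln(n+1)\qquad(n\ge1),
$$

*where $C$ depends only on $d$, $\Phi$, $q$ and $K'$.*

Theorems 1 and 2 determine the minimax regret up to an additive logarithm. The proof of Theorem 2 uses two lemmas. The first handles rounds in which each term $w_if_{i,t}$ has moderate size. The second describes the signals whose least-squares weights are large.

### A. Prediction with Bounded Terms

We use the following property of Vovk's aggregating algorithm [3]. Suppose that the outcomes and the predictions of countably many experts lie in $[-1,1]$, and that the experts have prior probabilities $\pi_k$. Then the algorithm predicts in $[-1,1]$, and at all times its total squared error exceeds that of expert $k$ by at most $2\ln(1/\pi_k)$.

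**Lemma 1:** *For any $n\ge1$ and $H\ge1$, there is an algorithm with predictions in $[-1,1]$ whose regret is at most*

$$
8\ln H+12\ln n+13
$$

*against every $\mathbf w\in\mathbb R^2$ satisfying $|w_if_{i,t}|\le H$ for $i=1,2$ in all rounds. The same holds on any causally selected subset of the $n$ rounds.*

*Proof of Lemma 1:* A *rule* for coordinate $i$ is a pair $(t_0,v)$, where $1\le t_0\le n$ and $v\in[-H,H]$ is a multiple of $1/(n^2H)$. It outputs $0$ before $t_0$ and $vf_{i,t}/f_{i,t_0}$ from $t_0$ on. If $f_{i,t_0}=0$, it always outputs $0$. There are at most $3n^3H^2$ rules.

Given $\mathbf w$, let $t_0$ be the first selected round with $|w_if_{i,t_0}|\ge1/n$, and take $v$ within $1/(n^2H)$ of $w_if_{i,t_0}$. Since $|f_{i,t}/f_{i,t_0}|\le nH$ in every selected round, the rule stays within $1/n$ of $w_if_{i,t}$. If there is no such $t_0$, take $v=0$.

An expert adds one rule for each coordinate and clips the sum to $[-1,1]$. There are at most $9n^6H^4$ experts. One of them stays within $2/n$ of the clipped prediction of $\mathbf w$, so its total loss exceeds that of $\mathbf w$ by at most $8$. Aggregation with a uniform prior gives the claim. $\square$

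The predictions of a least-squares minimizer $\mathbf w$ form an orthogonal projection of $x_1^n$. Hence

$$
|w_1f_{1,t}+w_2f_{2,t}|\le\sqrt n\qquad(1\le t\le n). \tag{6}
$$

Lemma 1 holds for arbitrary features. Taking $f_2=0$ and $H=\sqrt n$ recovers the bound $R(n)=O(\ln n)$ of [7] for one-parameter classes.

### B. Signals with Large Least-Squares Weights

For an arbitrary signal, call $s$ a *frame end* if $\sigma_s\le1/4$. The values $u_t$ in its frame then sum to at most $1/2$. Thus all of its samples have $y_t\ge1/2$, and we have $\chi_s\ge1/2$ and $s\ge L$.

Call $t$ a *query* if, for some $i\in I$, the time $t-i$ is a frame end with $\rho_{t-i}>1/2$. This extends the earlier definition, and it can be checked before $x[t]$ is seen. Call $t$ *clean* if

$$
\gamma G_t\le y_{t-L-2}E_t/10.
$$

For each $i\in I$, the frame of $t-i$ contains both $t-L-2$ and $t-L-1$. Since $\rho_s\le8d$, this gives

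$$
G_t\le y_{t-L-2}\sum_{i\in I}\chi_{t-i}^L\rho_{t-i}^2\le M\,y_{t-L-2}\,y_{t-L-1}^L. \tag{7}
$$

If $\sigma_s>1/4$ or $\rho_s\le1/2$, then (4) gives $\chi_s^L\rho_s^2\le16Me_s$. By the first inequality in (7), and because $16M\gamma\le1/10$,

$$
\text{every time that is not a query is clean.} \tag{8}
$$

Set $C_1=30M2^L$.

**Lemma 2:** *Let $\mathbf w$ satisfy (6), with $w_1\ne0$. Put $\beta=\sqrt n/|w_1|$, and suppose that $C_1\beta\le\eta$. Then:*

1. *If there are frame ends up to time $n-L-2$, they are exactly the terms $s_1,s_1+L,s_1+2L,\dots$ in that range, where $s_1$ is the first frame end.*
2. *For every $s\le n-2L-1$, we have $e_s\le C_1\beta$.*

*Proof of Lemma 2:* Let $\lambda=-w_2/w_1$. Call a time $r$ *pinned* if $2/3\le\lambda y_r\le4/3$. If pinned times exist, their values $y_r$ lie in $[y_*,2y_*]$, where $y_*=2/(3\lambda)>0$. In particular, no time $r\le0$ is pinned.

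Dividing (6) by $|w_1|$ gives

$$
\big|E_t(1-\lambda y_{t-L-2})+\gamma G_t(u_{t-1}-\lambda u_{t-2})\big|\le\beta.
$$

Suppose that $t\le n$ is clean and $E_t\ge10\beta$. Then $t\ge1$, since $E_t>0$. The number $z=\lambda y_{t-L-2}$ satisfies $|1-z|\le1/5+|z|/10$, so $8/11\le z\le4/3$. We have shown that

$$
t\le n\text{ is clean and }E_t\ge10\beta\quad\Longrightarrow\quad t-L-2\text{ is pinned.} \tag{9}
$$

*Step 1: If $s\le n-L-2$ and the times $s+1,\dots,s+L+2$ are all clean, then $e_s\le C_1\beta$.*

Suppose that $e_s>C_1\beta$. At each of these times $E_t\ge e_s$, so (9) shows that $s-L-1,\dots,s$ are pinned. Hence

$$
\chi_sy_s\le(2y_*)^L,\qquad \chi_s\le y_{s-1}\le2y_*,\qquad \chi_{s-L}\le y_{s-L-1}\le2y_*.
$$

By (4), $e_s\le3M(2y_*)^L$. Therefore $y_*^L>10\beta$.

Let $s'\le s$ be the earliest time such that $s'-L+1,\dots,s'$ are all pinned. It exists because pinned times are positive. At $t=s'+2$,

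$$
E_t\ge\chi_{s'}y_{s'}\ge y_*^L>10\beta.
$$

The time $t-L-1=s'-L+1$ is pinned, so (7) gives $\gamma G_t\le\gamma M2^Ly_{t-L-2}E_t$. Since $\gamma M2^L\le1/10$, the time $t$ is clean. By (9), $s'-L$ is pinned, which contradicts the choice of $s'$.

*Step 2: For every $s\le n-L-2$, we have $e_s\le\eta$.*

Otherwise $E_t>\eta$ for $t=s+1,\dots,s+L+2$. By (7) and the choice of $\gamma$, all these times are clean. Step 1 then gives $e_s\le C_1\beta\le\eta$, a contradiction.

*Step 3: Proof of the first assertion.*

Let $s\le n-L-2$ be a frame end. Step 2 and the first term of (4) give

$$
y_s\le2\eta<1/4. \tag{10}
$$

The frames of $s+1,\dots,s+L-1$ contain $s$, so none of these times is a frame end. If also $s+L\le n-L-2$, the last term of $e_{s+L}$ gives $\sigma_{s+L}^2\le2^L\eta=1/16$. Thus $s+L$ is a frame end.

*Step 4: Proof of the second assertion.*

Let $s\le n-2L-1$. If no frame end occurs up to time $s+L-1$, then none of $s+1,\dots,s+L+2$ is a query. The assertion follows from (8) and Step 1.

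Otherwise, Step 3 provides a frame end $\bar s\in[s,s+L-1]$, and $\bar s\le n-L-2$. Consider $t=\bar s+L+1$ and $t=\bar s+L+2$. For either choice and any $i\in I$, the time $t-i$ lies strictly between $\bar s$ and $\bar s+L$, so it is not a frame end. Both times are therefore clean by (8).

Since $y_{\bar s-1}\ge1/2$ and $y_{\bar s}<1/4$, the times $\bar s-1$ and $\bar s$ cannot both be pinned. By (9), one of the two choices of $t$ has $E_t<10\beta$. Both satisfy $1\le t-s\le2L+1$, so $e_s\le E_t<10\beta\le C_1\beta$. $\square$

### C. The Algorithm

*Proof of Theorem 2:* Let $J=\lfloor n/L\rfloor$, and let $\mathbf w$ be a least-squares minimizer for the signal. We give one algorithm for each of two cases. Neither algorithm needs to know $\mathbf w$, and aggregating the two adds only $2\ln2$ to the regret. All constants below depend only on $d$, $\Phi$, $q$ and $K'$.

*Case 1: $|w_1|\le C_1\sqrt n/(\eta\delta_J)$.* The feature $f_{1,t}$ is bounded by a constant. Together with (6), this bounds both $|w_1f_{1,t}|$ and $|w_2f_{2,t}|$ by $H=C_2\sqrt n/\delta_J$, for a constant $C_2\ge1$. Lemma 1, applied to all rounds, gives regret at most

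$$
8KB(J)+O(\ln(n+1))\le qB(J)+O(\ln(n+1)).
$$

*Case 2: $|w_1|>C_1\sqrt n/(\eta\delta_J)$.* Now $C_1\beta<\eta\delta_J\le\eta$, so Lemma 2 applies. The second algorithm predicts zero at all queries and in the last $3L$ rounds. Each such round contributes at most $1$ to the regret. On the remaining rounds, it uses Lemma 1 with $H=(4L+3)C_1\sqrt n$.

Every remaining round is clean by (8), so Lemma 2 gives

$$
0\le f_{1,t}\le2E_t\le(4L+2)C_1\beta.
$$

Thus $|w_1f_{1,t}|\le(4L+2)C_1\sqrt n$, and (6) gives $|w_2f_{2,t}|\le H$. The regret on these rounds is $O(\ln(n+1))$.

It remains to count the queries. Let $s_1<\dots<s_k$ be the frame ends up to time $n-2L-1$. If there are none, all queries lie in the last $3L$ rounds. Otherwise Lemma 2 gives $s_j=s_1+(j-1)L$, so $k\le J$ and $s_k\ge n-3L$. It also gives $e_{s_j}\le\eta\delta_J$.

We have $\chi_{s_j}\ge1/2$, and $\sigma_{s_1-L}>1/4$ because $s_1$ is the first frame end. Hence (4) yields

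$$
\|\mathbf r_{s_1}-\mathbf p_1\|^2\le\delta_J,\qquad \Phi(\mathbf r_{s_j},\mathbf r_{s_{j+1}})\le\delta_J\quad(j<k).
$$

Since $\delta_J\le\delta_{k-1}$, robustness shows that $\rho_{s_j}>1/2$ with $j<k$ is possible only if $b_j=1$. The frame ends $s_1,\dots,s_{k-1}$ therefore produce at most $qB(J)$ queries. All other queries lie in the last $3L$ rounds. The regret is at most $qB(J)+3L+O(\ln(n+1))$. $\square$

## IV. Classes with Prescribed Regret

Theorems 1 and 2 reduce the design of a regret curve to the design of a robust machine. We carry this out first with one real constant and then with integer coefficients only.

### A. Polynomial Predictors with One Real Constant

**Theorem 3:** *For every $\varepsilon\in(0,1)$ there are a tap size $a=O(1/\varepsilon)$, a constant $C$, and two polynomials $f_1,f_2\in\mathbb Z[\theta,x_1,\dots,x_a]$ with the following property. For every function $g$ satisfying*

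$$
g(0)=0,\qquad 0\le g(n+1)-g(n)\le1-\varepsilon\quad(n\ge0),
$$

*there is a $\theta\in[0,1]$ such that the class $\{w_1f_1(\theta,\cdot)+w_2f_2(\theta,\cdot):\mathbf w\in\mathbb R^2\}$ satisfies*

$$
g(n)-C\le R(n)\le g(n)+C\ln(n+1)\qquad\text{for all }n\ge1.
$$

The function $g$ need not be concave or computable. The possible orders include $\ln^2n$, $n/\ln n$, and $n^\alpha$ for every $\alpha\in(0,1)$. The regret can also be logarithmic along one sequence of lengths and linear along another. By the remark after (6), one parameter is not enough for such a result.

*Proof of Theorem 3:* Take $d=2$, $q=\max\{96,\lceil6/\varepsilon\rceil\}$ and $L=q+6$. Then $\bar g(j)=g(jL)/q$ has increments in $[0,1]$.

*The output bits.* Generate $b_1,b_2,\dots$ as follows. At the next unfilled position $j$, if $B(j-1)\le\bar g(j)$, write a burst of $\lceil\ln(j+1)\rceil$ ones. Otherwise write one zero. Note that $b_1=1$.

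Writing a one does not decrease $B-\bar g$, and writing a zero leaves it positive. This proves the lower bound in

$$
\bar g(J)\le B(J)\le\bar g(J)+\lceil\ln(J+1)\rceil. \tag{11}
$$

The upper bound follows by considering the last burst that starts by time $J$.

Let $D_1,D_2,\dots$ be the lengths of the maximal runs of zeros in $b_1,\dots,b_J$. Each run except the last is followed, within this prefix, by a complete burst of length at least $\ln(1+D_i)$. Therefore

$$
\sum_i\ln(1+D_i)\le B(J)+\ln(J+1). \tag{12}
$$

*The machine.* We use a variant of the inverse branches of the Farey map,

$$
\psi_0(\xi)=\frac{\xi}{1+2\xi},\qquad \psi_1(\xi)=\frac{3+\xi}{4}.
$$

Both are increasing and $1$-Lipschitz on $[0,\infty)$, where $0\le\psi_0<1/2$ and $\psi_1\ge3/4$. Both map $[0,1]$ into itself. The monotone limits

$$
\xi_j=\lim_{k\to\infty}\psi_{b_j}\circ\dots\circ\psi_{b_k}(0)
$$

lie in $[0,1]$ and satisfy $\xi_j=\psi_{b_j}(\xi_{j+1})$. Set $\theta=\xi_1$, $\mathbf p_j=(b_j,\xi_j)$, and

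$$
\Phi\big((b,\xi),(b',\xi')\big)=\Big[b^2+\big(\xi(1+2\xi')-\xi'\big)^2\Big]\Big[(1-b)^2+(4\xi-3-\xi')^2\Big].
$$

This is a machine with $\mathbf p_1=(1,\theta)$. Its features (5) depend on $g$ only through $\theta$.

*Robustness.* We show that the machine is $(12,18)$-robust. Let $\tilde{\mathbf p}_j=(\tilde b_j,\tilde\xi_j)$ satisfy (3), and put

$$
\nu=\sqrt{\delta_J}=\exp(-6B(J))(J+1)^{-9}.
$$

Let $\bar b_j=1$ if $\tilde b_j>1/2$, and $\bar b_j=0$ otherwise. The factor of $\Phi$ belonging to the opposite bit is at least $1/4$, so

$$
|\tilde\xi_j-\psi_{\bar b_j}(\tilde\xi_{j+1})|\le2\nu\le1/16\qquad(j\le J). \tag{13}
$$

Suppose that $j\le J$ is the first index with $\bar b_j\ne b_j$. Let $\Psi=\psi_{b_1}\circ\dots\circ\psi_{b_{j-1}}$, which is the identity if $j=1$. The Lipschitz property, (13) and $|\tilde\xi_1-\xi_1|\le\nu$ give

$$
|\Psi(\tilde\xi_j)-\Psi(\xi_j)|\le2J\nu. \tag{14}
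$$

By (13), one of $\tilde\xi_j$ and $\xi_j$ is at most $9/16$ and the other is at least $11/16$.

The $D$-fold iterate of $\psi_0$ is $\xi/(1+2D\xi)$, whose derivative on $[0,1]$ is at least $(1+D)^{-4}$. Also $\psi_1'=1/4$. Thus (12) gives

$$
\Psi'\ge\exp(-6B(J))(J+1)^{-4}=(J+1)^5\nu\qquad\text{on }[0,1].
$$

Since $\Psi$ is increasing, the left side of (14) is at least $(J+1)^5\nu/8>2J\nu$. This contradiction proves robustness.

As $q\ge8\cdot12$, Theorems 1 and 2 both apply. Combining them with (11) and $0\le g(n)-g(L\lfloor n/L\rfloor)\le L$ completes the proof. $\square$

The regression theory cannot distinguish these classes. If the adversary could choose the window $x_{t-a}^{t-1}$ freely in each round, it could always present a query following the first frame, since $b_1=1$. The search in Theorem 1 would then force regret $n$ for each of them. The differences in Theorem 3 arise entirely because successive windows come from one signal.

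### B. Polynomial Predictors with Integer Coefficients

We say that a class has *regret exponent* $\alpha$ if $\ln(1+R(n))/\ln n\to\alpha$.

**Theorem 4:**

1. *For every $\varepsilon\in(0,1)$ there are two fixed polynomials in $\mathbb Z[\theta,x_1,\dots,x_a]$ with the following property. For each integer $N\ge0$, their span at $\theta=1/(N+1)$ has either $R(n)=O(\ln n)$ or $R(n)\ge(1-\varepsilon)n-O(1)$. No algorithm can decide from $N$ which case holds.*
2. *A number $\alpha$ is the regret exponent of the span of finitely many integer polynomials if and only if $\alpha\in[0,1]$ and $\alpha$ is the limit of a computable sequence of rationals. Two polynomials always suffice.*

In particular, no general procedure can determine from the coefficients whether a polynomial class admits an algorithm with vanishing per-sample regret.

*Proof of Theorem 4:* Consider a deterministic counter machine with states $1,\dots,S$ and nonnegative counters $N_1,\dots,N_k$. It has one rule for each state $p$ and each set $Z$ of zero counters. The rule specifies the next state $p'$ and increments $\Delta_i\in\{-1,0,1\}$, with $\Delta_i\ge0$ for $i\in Z$. A halted machine idles forever. Mark some of the states, and let $b(p)$ be the indicator of a marked state.

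*Encoding.* Represent a configuration by $(b,z,\xi_1,\dots,\xi_k,\mu_1,\dots,\mu_k)$, where

$$
b=b(p),\qquad z=p/S,\qquad \xi_i=\frac1{N_i+1},\qquad \mu_i=\max\{0,\tfrac12-\xi_i\}.
$$

Let primes denote the next configuration. For each rule, form the sum of the squares of the expressions

$$
b-b(p),\qquad z-p/S,\qquad z'-p'/S,
$$

$$
\xi_i-1\ \ (i\in Z),\qquad \xi_i+\mu_i-\tfrac12\ \ (i\notin Z),\qquad \xi_i-\xi_i'-\Delta_i\xi_i\xi_i'\ \ (i\le k).
$$

Let $\Phi$ be the product of these $T=S2^k$ sums. The encoded computation is a run, and $B(J)$ counts its marked steps.

*Robustness.* We show that this machine is $(0,K')$-robust for some $K'$. Assume (3), and put $\nu=\delta_J^{1/(2T)}$. At every step, some rule has all of its expressions bounded by $\nu$ in absolute value. Let $U$ be $J+2$ plus the largest initial counter. Choose $K'$ so large that, for all $J\ge1$,

$$
\nu<\frac1{2S},\qquad 6(J+1)U^2\nu\le\frac14 .
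$$

We prove by induction that, at step $j\le J+1$,

$$
|\tilde z-z|\le\nu,\qquad \tilde\xi_i>0,\qquad |1/\tilde\xi_i-(N_i+1)|\le6jU^2\nu. \tag{15}
$$

For $j=1$, this follows from $\|\tilde{\mathbf p}_1-\mathbf p_1\|\le\nu\le1/(2U)$.

If (15) holds at a step $j\le J$, then $1/U\le\tilde\xi_i\le4/3$. Moreover, $\tilde\xi_i\ge4/5$ if $N_i=0$, and $\tilde\xi_i\le4/7$ otherwise. Since $\tilde\mu_i\ge0$, $\nu<1/5$ and $2\nu<1/S$, only the correct rule can hold to accuracy $\nu$. This gives $|\tilde b-b|\le\nu$ and the required bound on the next state.

The last expression of that rule gives $3\tilde\xi_i'\ge\tilde\xi_i-\nu\ge1/(2U)$. Dividing the same expression by $\tilde\xi_i\tilde\xi_i'$ now yields

$$
|1/\tilde\xi_i'-1/\tilde\xi_i-\Delta_i|\le6U^2\nu.
$$

This completes the induction and proves robustness. By Theorems 1 and 2, for every $q\ge1$,

$$
R(n)=qB(\lfloor n/L\rfloor)+O(\ln(n+1)). \tag{16}
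$$

*First assertion.* There is a fixed counter machine for which it is undecidable whether it halts when started with $N$ in its first counter and zeros elsewhere [16]. Mark all of its nonhalting states, and choose $q$ so that $q/L\ge1-\varepsilon$. The input enters (5) only through the coordinate $\theta=1/(N+1)$ of $\mathbf p_1$. If the machine halts, $B$ is bounded and (16) gives logarithmic regret. Otherwise $B(J)=J$, and Theorem 1 gives $R(n)\ge(1-\varepsilon)n-O(1)$.

*Second assertion, necessity.* Since $0\le R(n)\le n$, any exponent lies in $[0,1]$. The number $R(n)$ is obtained by applying

$$
\inf_{\hat x[1]}\sup_{x[1]}\cdots\inf_{\hat x[n]}\sup_{x[n]}\sup_{\mathbf w}
$$

to an explicit integer polynomial. The first-order theory of the real field is decidable [17], so $R(n)$ can be computed from $n$ to any accuracy. Rational approximations to $\ln(1+R(n))/\ln n$, with error at most $1/n$, form the required sequence.

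*Second assertion, sufficiency.* Take a computable sequence of rationals in $[0,1]$ tending to $\alpha$. Some counter machine, started with zero counters, announces its terms one after another as numerator and denominator [16]. Build a second machine that works in stages. In stage $i$ it does the following:

1. It advances the first machine by one step and keeps the latest announced fraction $\alpha'$, initially $0$. The numerator and denominator are at most $i$.
2. It computes $k_i=\lfloor i\alpha'\rfloor$, in a number of steps polynomial in $i$.
3. By repeatedly doubling a counter, it spends $\Theta(2^i)$ steps in unmarked states and $\Theta(2^{k_i})$ steps in marked states.

No other steps are marked. Stage $i$ ends at step $\Theta(2^i)$. Since $k_i/i\to\alpha$, the number of marked steps by then is

$$
\Theta\Big(\sum_{l\le i}2^{k_l}\Big)=2^{(\alpha+o(1))i}.
$$

Hence $B(J)=J^{\alpha+o(1)}$, and (16) gives the exponent $\alpha$. $\square$

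### C. Randomized and Horizon-Free Predictions

The results are unchanged for randomized algorithms judged by their expected loss. As observed in [1], replacing a random prediction by its mean cannot increase the expected squared error.

Knowledge of $n$ is also unnecessary. Treat the algorithm for each length $n$ as an expert that predicts zero after time $n$, and give it prior probability $1/(n(n+1))$. Aggregation produces a single strategy that meets our upper bounds at every length, with an additional regret of at most $4\ln(n+1)$.

## V. Concluding Remarks

We have shown that the minimax regret of a two-parameter polynomial class can follow any nondecreasing curve that starts at zero and has slope at most $1-\varepsilon$, up to an additive logarithm. For integer polynomials, logarithmic and linear regret cannot be told apart algorithmically, and the possible exponents are exactly the limit-computable numbers in $[0,1]$. The number of parameters, the degree and the tap size therefore do not determine the regret (1), and no algorithm determines its order from the coefficients.

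Two parts of the formulation are essential to Theorem 3. The weights range over all of $\mathbb R^m$, as in [1], whereas a fixed bound on them would give logarithmic regret [3]. The initial window is fixed, whereas an adversarial one would make the regret subadditive and exclude some curves. We have not optimized the degree or the tap size, and we do not know whether Theorem 3 holds with $\varepsilon=0$.

## References

[1] N. D. Vanli and S. S. Kozat, "A unified approach to universal prediction: Generalized upper and lower bounds," arXiv:1311.6396, 2013.

[2] A. C. Singer, S. S. Kozat, and M. Feder, "Universal linear least squares prediction: Upper and lower bounds," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, 2001.

[4] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Mach. Learn.*, vol. 43, 2001.

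[5] P. L. Bartlett, W. M. Koolen, A. Malek, E. Takimoto, and M. K. Warmuth, "Minimax fixed-design linear regression," in *Proc. COLT*, 2015.

[6] P. Gaillard, S. Gerchinovitz, M. Huard, and G. Stoltz, "Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss," in *Proc. ALT*, 2019.

[7] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[8] A. Rakhlin and K. Sridharan, "Online nonparametric regression," in *Proc. COLT*, 2014.

[9] V. Raman, U. Subedi, and A. Tewari, "The complexity of sequential prediction in dynamical systems," arXiv:2402.06614, 2024.

[10] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, "Learnability can be undecidable," *Nature Mach. Intell.*, vol. 1, 2019.

[11] M. C. Caro, "From undecidability of non-triviality and finiteness to undecidability of learnability," arXiv:2106.01382, 2021.

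[12] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.

[13] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

[14] H. T. Siegelmann and E. D. Sontag, "Analog computation via neural networks," *Theoret. Comput. Sci.*, vol. 131, 1994.

[15] T. Meyerovitch, "Growth-type invariants for $\mathbb Z^d$ subshifts of finite type and arithmetical classes of real numbers," *Invent. Math.*, vol. 184, 2011.

[16] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.
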